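\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Trace}

\title{A Short Proof of a Corrected Two Player LQR Theorem\\ With Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matni, Lamperski and Doyle stated an explicit solution of the two player LQR
problem with random communication delays. The delays are independent of the noise
and bounded by the propagation delay of the plant, and both players know the
effective delays. We show that their theorem is false as printed, and give a short
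proof of a corrected version for every delay process of this kind. The proof
projects an arbitrary policy onto each disturbance and completes a square. For
i.i.d.\ positive delays it recovers their constant-gain controller and cost
formula, with corrected switching rule and probabilities. For delays with memory,
constant gains can be suboptimal.
\end{abstract}

\section{Introduction}

Linear quadratic control with delayed sharing of information goes back to the
one-step delay problem \cite{SA}. For state feedback with longer, fixed delays,
explicit controllers were found by Lamperski and Doyle \cite{LD} and by Lamperski
and Lessard \cite{LL}. Their method uses the partial nestedness theorem of Ho and
Chu \cite{HC} to restrict attention to linear policies. It then partitions the
noise history along an information graph and solves a dynamic program.

Matni, Lamperski and Doyle \cite{MLD}, building on \cite{MD}, adapted this method
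to two players whose communication delays vary at random. Theirs is the only
derivation of that result known to us. It takes six lemmas, one of which is the
Ho--Chu theorem, followed by a finite horizon dynamic program and a passage to the
limit. Much of the effort goes into tracking a partition of the noise history that
changes with the delays.

Two other lines of work suggest a shorter route. First, among linear controllers,
the $\mathcal H_2$ cost separates over the columns of the closed loop map. This was
exploited by Shah and Parrilo \cite{SP} and in system level synthesis \cite{WMD}.
For fixed delays, Kjellqvist and Yu \cite{KY} solve each column by finitely many
Riccati steps from an algebraic Riccati solution. Second, Afshari and Mahajan
\cite{AM} used orthogonality and completion of squares in place of dynamic
programming in the packet drop problem of \cite{AON}, allowing nonlinear policies
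and non-Gaussian noise.

We combine these ideas by means of the projection of Hoeffding and H\'ajek
\cite{Hoe,Haj}, which assigns ``columns'' to a nonlinear policy. Each column is a
trajectory of a noiseless LQR problem in which the second actuator becomes available
at a random time. Bessel's inequality bounds the cost of the policy below by the sum
of the optimal column costs, and superposition attains the bound. The proof has two
short lemmas, and its only input from control theory is the classical Riccati
theorem. It needs no linearity theorem, no partition of the noise history, no dynamic
program over policies and no Gaussian assumption.

We do not prove \cite[Theorem~3.1]{MLD} word for word, because that statement is
false. Besides some slips, it uses unconditional probabilities where conditional
ones are needed, and it asserts constant gains for delay processes that do not admit
them. Theorem~\ref{thm:main} below solves the same problem, for all the plants and
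delay processes of \cite{MLD}, with the same controller architecture.
Corollary~\ref{cor:const} gives the constant-gain formulas under a condition that
holds for i.i.d.\ delays. Proposition~\ref{prop:counter} supplies the
counterexamples.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the
result and compares it with the printed one, Section~\ref{sec:derivation} derives
it, and Section~\ref{sec:conclusion} concludes. The two lemmas and the
counterexamples are verified in the Appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}

For a block matrix $M$ and sets $s,r$ of block indices, $M^{sr}$ is the submatrix
with rows in $s$ and columns in $r$, and $M^{ii}:=M^{\{i\}\{i\}}$. If $r\subset s$,
the submatrix $I^{s,r}$ of the identity pads a vector with zeros. A vector is
\emph{supported on} $r$ if its other blocks vanish. We write
$z_{0:t}=(z_0,\dots,z_t)$, which is empty for $t<0$, and $\|z\|_M^2=z^\top Mz$.
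Throughout, $\{i,j\}=\{1,2\}$, and relations between random variables hold almost
surely.

\subsection{The two-player problem}

Two plants are coupled with propagation delay $D\ge1$:
\begin{equation}\label{eq:local}
x^i_{t+1}=A_{ii}x^i_t+A_{ij}x^j_{t+1-D}+B_iu^i_t+w^i_t ,
\end{equation}
with $x^i_t=0$ for $t<0$. The \emph{disturbances} are $\xi^i_0:=x^i_0$ and
$\xi^i_\tau:=w^i_{\tau-1}$ for $\tau\ge1$, so that $\xi^i_\tau$ first appears in
$x^i_\tau$. They are mutually independent and square integrable, and $w^i_t$ has mean
zero and covariance $W^i$. This includes the Gaussian model of \cite{MLD}.

The communication delays $d_t=(d^1_t,d^2_t)\in\{0,\dots,D\}^2$ form an arbitrary
random process, independent of the disturbances and unaffected by the inputs. At time
$t\ge1$, player $j$ receives $x^i_{0:t-d^i_t}$. Players forget nothing, so player $j$
holds $x^i_{0:t-e^i_t}$, where the \emph{effective delay} is
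\begin{equation}\label{eq:eff}
e^i_0=1,\qquad e^i_t=\min\{d^i_t,\;e^i_{t-1}+1\}.
\end{equation}
As in \cite[Remark~3.1]{MLD}, both players know $e_t=(e^1_t,e^2_t)$. Let $h_t$ be
their common record of the channel. One may take $h_t=e_{0:t}$ or, if they also see
the raw delays, $h_t=d_{1:t}$. A policy $\gamma$ is \emph{admissible} if its inputs
are square integrable and have the form
\begin{equation}\label{eq:info}
u^j_t=\gamma^j_t\big(x^j_{0:t},\;x^i_{0:t-e^i_t},\;h_t\big)
\end{equation}
with $\gamma^j_t$ Borel measurable.

Following \cite{MLD}, store the past states in dummy blocks
$\delta^k_t=(x^1_{t-k},x^2_{t-D+k})$, $1\le k<D$. With
$x=(x^1,\delta^1,\dots,\delta^{D-1},x^2)$, $u=(u^1,u^2)$ and
$w=(w^1,0,\dots,0,w^2)$, equation \eqref{eq:local} becomes
\begin{equation}\label{eq:ss}
x_{t+1}=Ax_t+Bu_t+w_t .
\end{equation}
Blocks are indexed by the chain $V=\{1,\delta^1,\dots,\delta^{D-1},2\}$, and dummy
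blocks have inputs of dimension zero. In this order $A$ is block tridiagonal and $B$
is block diagonal.

\begin{problem}\label{prob}
Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(Q^{1/2},A)$
detectable. Put
\[
\ell(x,u)=x^\top Qx+u^\top Ru,\qquad J_N(\gamma)=\Ex\sum_{t=1}^N\ell(x_t,u_t).
\]
Minimize the average cost $\lim_N J_N(\gamma)/N$ over admissible policies.
\end{problem}

Since the limit need not exist, we call a policy \emph{optimal} if it minimizes both
the lower and the upper limit.

We use the classical Riccati theorem in the following form \cite[Chapter~6]{KS}.
Under the assumptions of Problem~\ref{prob}, the equations
\begin{equation}\label{eq:are}
X^V=Q+A^\top X^VA+A^\top X^VBK^V,\qquad K^V=-(R+B^\top X^VB)^{-1}B^\top X^VA
\end{equation}
have a stabilizing solution $X^V\succeq0$. Moreover, if $y_0^\top P_ny_0$ denotes the
minimum of $\sum_{t=0}^{n-1}\ell(y_t,a_t)$ subject to $y_{t+1}=Ay_t+Ba_t$, then the
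matrices $P_n$ increase to $X^V$.

\section{Main Result}\label{sec:main}

\subsection{Effective delay and the information graph}

The information graph of \cite{LL,MLD} consists of a root $V$ and two branches. For
each $k=1,\dots,D$, branch $i$ has one node: the set of the $k$ elements of the chain
nearest to $i$, including $i$. The \emph{successor} of a node $r$ is the next larger
node on its branch, or $V$ if $|r|=D$.

The delays determine how disturbances move through this graph. For $r$ on branch $i$,
define the next node and the entry node by
\[
\nu_{t+1}(r)=\begin{cases}V&\text{if }e^i_{t+1}\le|r|,\\
\text{the successor of }r&\text{otherwise,}\end{cases}
\qquad
\iota^i_t=\begin{cases}V&\text{if }e^i_t=0,\\ \{i\}&\text{otherwise,}\end{cases}
\]
and let $\nu_{t+1}(V)=V$. The \emph{route} of $\xi^i_\tau$ is the sequence
$\rho_\tau=\iota^i_\tau$, $\rho_{t+1}=\nu_{t+1}(\rho_t)$. While on its branch it has
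$|\rho_t|=t-\tau+1$, so it reaches $V$ at the first time $t$ with $e^i_t\le t-\tau$.
By \eqref{eq:eff}, $t-e^i_t$ is nondecreasing. Hence
\begin{equation}\label{eq:route}
\rho_t=V\iff\tau\le t-e^i_t .
\end{equation}
Thus $\xi^i_\tau$ is at the root exactly when player $j$ holds $x^i_\tau$. In
particular, $\rho_{\tau+D}=V$.

\subsection{The optimal controller}

Let $X^V_t=X^V$. For the other nodes $r$, in order of decreasing size, define
\begin{equation}\label{eq:ric}
\begin{gathered}
\begin{bmatrix}\Lambda^r_t&\Omega^r_t\\(\Omega^r_t)^\top&\Psi^r_t\end{bmatrix}
=\begin{bmatrix}Q^{rr}&0\\0&R^{rr}\end{bmatrix}
+\Ex\Big[\begin{bmatrix}A^{sr}&B^{sr}\end{bmatrix}^\top X^s_{t+1}
\begin{bmatrix}A^{sr}&B^{sr}\end{bmatrix}\,\Big|\,h_t\Big],
\quad s=\nu_{t+1}(r),\\
K^r_t=-(\Psi^r_t)^{-1}(\Omega^r_t)^\top,\qquad X^r_t=\Lambda^r_t+\Omega^r_tK^r_t .
\end{gathered}
\end{equation}
The node $s$ is random and is averaged over, as in the Riccati recursion for jump
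linear systems \cite{CFM}. By \eqref{eq:are}, the same equations hold for $r=V$, with
$K^V_t=K^V$. By induction on decreasing $|r|$, the block matrix is positive
semidefinite, $\Psi^r_t\succeq R^{rr}\succ0$, and the Schur complement $X^r_t$
satisfies $0\preceq X^r_t\preceq\Lambda^r_t$. All these matrices are therefore well
defined functions of $h_t$, bounded uniformly in $t$ and $h_t$.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{prob}, with any delay process as in
Section~\ref{sec:problem}. Let $\gamma^*$ be the controller
\begin{equation}\label{eq:ctrl}
\begin{gathered}
u_t=\sum_rI^{V,r}\varphi^r_t,\qquad \varphi^r_t=K^r_t\zeta^r_t,\\
\zeta^s_{t+1}=\sum_{r:\,\nu_{t+1}(r)=s}\big(A^{sr}\zeta^r_t+B^{sr}\varphi^r_t\big)
+\sum_{i:\,\iota^i_{t+1}=s}I^{s,\{i\}}w^i_t ,
\end{gathered}
\end{equation}
where $r,s$ range over all nodes, $\zeta^{\{i\}}_0=x^i_0$, and the other $\zeta^s_0$
are zero. Let
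\[
C_N=\sum_{\tau=1}^N\sum_{i=1}^2\Ex\Tr\Big(\big(X^{\iota^i_\tau}_\tau\big)^{ii}W^i\Big).
\]
Then $\gamma^*$ is admissible, and
\begin{equation}\label{eq:bounds}
C_N-o(N)\;\le\;\inf_\gamma J_N(\gamma)\;\le\;J_N(\gamma^*)\;\le\;C_N+O(1).
\end{equation}
Hence $\gamma^*$ is optimal, with average cost $\lim_NC_N/N$ whenever this limit
exists. Any admissible policy with $J_N(\gamma)\le C_N+o(N)$ satisfies
$\frac1N\sum_{t=1}^N\Ex|u_t-u^*_t|^2\to0$, where $u^*$ is the input under $\gamma^*$.
\end{theorem}

\begin{corollary}\label{cor:const}
Suppose in addition that for each $i$ and each node $r$ on branch $i$ there is a
constant $p^r\in[0,1]$ such that, for all $t$,
\begin{equation}\label{eq:hazard}
\Prob\big(e^i_{t+1}\le|r|\;\big|\;h_t\big)=p^r\quad\text{on the event }\{e^i_t\ge|r|\}.
\end{equation}
This holds for i.i.d.\ delays $d_t$, with $p^r=\Prob(d^i_t\le|r|)$. Let $q^r=1-p^r$,
let $s$ be the successor of $r$, and define
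\begin{equation}\label{eq:const}
\begin{aligned}
\Lambda^r&=Q^{rr}+p^r(A^{Vr})^\top X^VA^{Vr}+q^r(A^{sr})^\top X^sA^{sr},\\
\Psi^r&=R^{rr}+p^r(B^{Vr})^\top X^VB^{Vr}+q^r(B^{sr})^\top X^sB^{sr},\\
\Omega^r&=p^r(A^{Vr})^\top X^VB^{Vr}+q^r(A^{sr})^\top X^sB^{sr},\\
K^r&=-(\Psi^r)^{-1}(\Omega^r)^\top,\qquad X^r=\Lambda^r+\Omega^rK^r .
\end{aligned}
\end{equation}
Then \eqref{eq:ctrl} with the constant gains $K^r$ is optimal. If all delays are
positive, the optimal cost is
\begin{equation}\label{eq:cost}
\sum_{i=1}^2\Tr\big(X^{\{i\}}W^i\big).
\end{equation}
If zero delays occur and $\pi^i=\lim_N\frac1N\sum_{t=1}^N\Prob(e^i_t=0)$ exists, then
$X^{\{i\}}$ in \eqref{eq:cost} is replaced by $\pi^i(X^V)^{ii}+(1-\pi^i)X^{\{i\}}$.
\end{corollary}

Both statements are proved in Section~\ref{sec:derivation}.

\begin{remark}
The gains \eqref{eq:ric} take at most $D$ Riccati steps from $X^V$, and each
conditional expectation is a finite sum. If $h_t=e_{0:t}$ and $e_t$ is a
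time-homogeneous Markov chain, induction on decreasing $|r|$ shows that $K^r_t$
depends only on $r$ and $e_t$.
\end{remark}

\subsection{Comparison with the printed statement}

Theorem~3.1 of \cite{MLD} assumes that the limits
\begin{equation}\label{eq:cesaro}
F^i(k)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Prob\big(e^i_{t+1}\le k\;\big|\;d_{1:t}\big)
\end{equation}
exist. It then asserts \eqref{eq:ctrl}, \eqref{eq:const} and \eqref{eq:cost}, with
constant gains and $p^r=F^i(|r|-1)$, apart from three slips that we have repaired.
\begin{enumerate}[(a)]
\item The printed $K^V$ lacks the factor $X^V$ in $B^\top X^VA$.
\item The printed update of $\zeta^V$ and the printed $p^r$ use the event
$e^i_{t+1}<|r|$. The correct event is $e^i_{t+1}\le|r|$, as in
\cite[eq.~(21)]{MLD}. With strict inequality and $d^i_t\equiv D$, nothing would ever
reach $\zeta^V$.
\item When $e^i_{t+1}=0$, the noise $w^i_t$ must enter at $V$ rather than at $\{i\}$.
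\end{enumerate}
Repairing (b) would give $p^r=F^i(|r|)$, but this is still not enough.

\begin{proposition}\label{prop:counter}
There is an instance of Problem~\ref{prob} with scalar plants, Gaussian noise and
$D=3$ for which the following hold. All delays involved are positive.
\begin{enumerate}[(i)]
\item For some i.i.d.\ delay process, \eqref{eq:const}--\eqref{eq:cost} overstate
the optimal cost when $p^r=F^i(|r|-1)$, and understate it when $p^r=F^i(|r|)$.
\item Two delay processes have the same limits \eqref{eq:cesaro} and different
optimal costs. For one of them, no choice of constant gains makes \eqref{eq:ctrl}
optimal.
\end{enumerate}
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

By (ii), no formula that sees the delays only through \eqref{eq:cesaro} can be
correct. One must either let the gains vary, as in Theorem~\ref{thm:main}, or
restrict the delays, as in Corollary~\ref{cor:const}.

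\section{Controller Derivation}\label{sec:derivation}

\subsection{Responses to a single disturbance}

Fix a disturbance $\xi^i_\tau$, with route $\rho_t$.

\begin{definition}
A \emph{response} to $\xi^i_\tau$ is a sequence $(y_t,a_t)_{t\ge\tau}$, whose $t$th
term is a square integrable function of $(\xi^i_\tau,h_t)$, such that
\[
y_\tau=I^{V,\{i\}}\xi^i_\tau,\qquad y_{t+1}=Ay_t+Ba_t,\qquad
a^j_t=0\ \text{ whenever }\rho_t\ne V .
\]
\end{definition}

The last condition says that $a_t$ is supported on $\rho_t$. Since $A$ is block
tridiagonal and $B$ is block diagonal, induction shows that $y_t$ is also supported on
$\rho_t$. The restrictions $\bar y_t,\bar a_t$ to $\rho_t$ therefore satisfy
\begin{equation}\label{eq:restricted}
\bar y_{t+1}=A^{sr}\bar y_t+B^{sr}\bar a_t,\qquad r=\rho_t,\quad s=\nu_{t+1}(r).
\end{equation}
Put $c^i_\tau=\Ex\big[(\xi^i_\tau)^\top(X^{\iota^i_\tau}_\tau)^{ii}\xi^i_\tau\big]$.
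These numbers are nonnegative and bounded in $\tau$. Since $\xi^i_\tau$ is independent
of $h_\tau$, we have $C_N=\sum_{\tau=1}^N(c^1_\tau+c^2_\tau)$.

\begin{lemma}\label{lem:square}
For every response to $\xi^i_\tau$ and every $T\ge\tau$,
\[
\Ex\Big[\sum_{t=\tau}^{T-1}\ell(y_t,a_t)+\bar y_T^\top X^{\rho_T}_T\bar y_T\Big]
=c^i_\tau+\Ex\sum_{t=\tau}^{T-1}\big\|\bar a_t-K^{\rho_t}_t\bar y_t\big\|^2_{\Psi^{\rho_t}_t}.
\]
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Every policy, linear or not, contains a response to each noise term. To extract it,
let $h=(h_0,h_1,\dots)$ and define, for $\tau\ge1$,
\[
\Pi^i_\tau f=\Ex[f\mid\xi^i_\tau,h]-\Ex[f\mid h].
\]
This is the orthogonal projection in $L^2$ onto the functions of $(\xi^i_\tau,h)$ that
have mean zero given $h$. The disturbances are independent given $h$, so these
subspaces are mutually orthogonal. Bessel's inequality, applied to each coordinate of
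$(Q^{1/2}x_t,R^{1/2}u_t)$, gives
\begin{equation}\label{eq:bessel}
\Ex\,\ell(x_t,u_t)\ge\sum_{\tau=1}^t\sum_{i=1}^2\Ex\,\ell\big(\Pi^i_\tau x_t,\Pi^i_\tau u_t\big)
\end{equation}
for any square integrable $(x_t,u_t)$.

\begin{lemma}\label{lem:project}
Under any admissible policy, and for any $\tau\ge1$, the sequence
$(\Pi^i_\tau x_t,\Pi^i_\tau u_t)_{t\ge\tau}$ is a response to $\xi^i_\tau$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{Infinite horizon solution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Fix $\varepsilon\in(0,1)$ and choose $n$ with
$P_n\succeq(1-\varepsilon)X^V$. This is possible because $P_n\to X^V$, both matrices
vanish on $\ker X^V$, and $X^V$ is positive definite on the orthogonal complement. For
any response to $\xi^i_\tau$, the definition of $P_n$ and Lemma~\ref{lem:square} with
$T=\tau+D$, where $\rho_T=V$, give
\[
\Ex\sum_{t=\tau}^{T+n-1}\ell(y_t,a_t)
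\ge\Ex\Big[\sum_{t=\tau}^{T-1}\ell(y_t,a_t)+(1-\varepsilon)\,y_T^\top X^Vy_T\Big]
\ge(1-\varepsilon)c^i_\tau .
\]
Sum \eqref{eq:bessel} over $1\le t\le N$, and apply this bound to the responses of
Lemma~\ref{lem:project} with $\tau\le N-D-n$. For every admissible $\gamma$ we obtain
\[
J_N(\gamma)\ge(1-\varepsilon)\,C_{N-D-n}.
\]
The $c^i_\tau$ are bounded and $\varepsilon$ is arbitrary, so this proves the first
inequality in \eqref{eq:bounds}.

\smallskip\noindent
\emph{Upper bound.} For each disturbance, including the initial states, let
$(y^{i,\tau},a^{i,\tau})$ be the response given by the feedback
$\bar a_t=K^{\rho_t}_t\bar y_t$. The sum of $\bar y^{i,\tau}_t$ over the disturbances
located at node $s$ at time $t$ obeys the recursion \eqref{eq:ctrl}, by
\eqref{eq:restricted}. It therefore equals $\zeta^s_t$. By linearity of \eqref{eq:ss},
the trajectory under $\gamma^*$ is
\begin{equation}\label{eq:super}
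(x^*_t,u^*_t)=\sum_{\tau=0}^t\sum_{i=1}^2\big(y^{i,\tau}_t,a^{i,\tau}_t\big).
\end{equation}
Each summand is a bounded matrix function of $h_t$ times $\xi^i_\tau$. So each summand
with $\tau\ge1$ is uncorrelated with all the others and has mean zero. By
Lemma~\ref{lem:square}, the expected cost of $(y^{i,\tau},a^{i,\tau})$ over any horizon
is at most $c^i_\tau$. Using $\ell(z+z')\le2\ell(z)+2\ell(z')$ for the two summands
with $\tau=0$, we get
\[
J_N(\gamma^*)\le C_N+2(c^1_0+c^2_0).
\]

\smallskip\noindent
\emph{Admissibility.} By \eqref{eq:super} and \eqref{eq:route}, the input of player $j$
at time $t$ is square integrable and depends only on $h_t$, $\xi^j_{0:t}$ and
$\xi^i_{0:t-e^i_t}$. Assume inductively that all earlier inputs have the form
\eqref{eq:info}. Player $j$ can then recover these disturbances, as in \cite{LL}. The
initial states among them are observed directly. For $1\le\tau\le t$, the player knows
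its own past and $x^i_{\tau-D}$, because $e^i_t\le D$, so it can solve \eqref{eq:local}
for $\xi^j_\tau$. For $1\le\tau\le t-e^i_t$, it knows both state histories up to time
$\tau$, so it can recompute $u^i_{\tau-1}$ and solve \eqref{eq:local} for $\xi^i_\tau$.
Thus $\gamma^*$ is admissible, and \eqref{eq:bounds} is proved.

\smallskip\noindent
\emph{Uniqueness.} The responses to a given disturbance form a convex set, so the lower
bound argument also applies to the midpoint of an admissible trajectory $(x,u)$ and
$(x^*,u^*)$. The parallelogram law then gives
\[
\tfrac14\,\Ex\sum_{t=1}^N\ell(x_t-x^*_t,u_t-u^*_t)
\le\tfrac12J_N(\gamma)+\tfrac12J_N(\gamma^*)-C_N+o(N).
\]
Since $R\succ0$, the last assertion of the theorem follows.
\end{proof}

\subsection{Constant gains}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Let $r$ be on branch $i$. We claim that $(X^r_t,K^r_t)=(X^r,K^r)$ on
$\{e^i_t\ge|r|\}$, and argue by induction on decreasing $|r|$. If
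$\nu_{t+1}(r)=s\ne V$, then $e^i_{t+1}\ge|s|$, so $X^s_{t+1}=X^s$. By
\eqref{eq:hazard}, equations \eqref{eq:ric} then reduce to \eqref{eq:const}, which
proves the claim. When $e^i_t<|r|$, no disturbance is at $r$ by \eqref{eq:route}. Then
$\zeta^r_t=0$ and the gain is irrelevant. The cost formulas follow by substituting the
claim into $C_N$.

Finally, on $\{e^i_t\ge|r|\}$, equation \eqref{eq:eff} shows that $e^i_{t+1}\le|r|$
holds exactly when $d^i_{t+1}\le|r|$. For i.i.d.\ delays the latter event is
independent of $h_t$, which gives \eqref{eq:hazard}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two player problem with varying delay splits into one noiseless LQR problem per
disturbance, and the splitting applies to nonlinear policies as well as linear ones.
This yields the controller architecture proposed in \cite{MLD}, together with the
correct gains. They depend on the chance that a disturbance is about to be shared,
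given the channel history and given that it has not been shared yet.

The argument relies on independent disturbances, on communication being at least as fast
as propagation, and on both players knowing the effective delays. The case without
acknowledgments, raised in \cite{MLD}, is not addressed here.

\begin{thebibliography}{99}\small

\bibitem{AM} M.~Afshari and A.~Mahajan. Optimal local and remote controllers with
unreliable uplink channels: An elementary proof. arXiv:1911.01473, 2019.

\bibitem{AON} S.~M. Asghari, Y.~Ouyang and A.~Nayyar. Optimal local and remote
controllers with unreliable uplink channels. arXiv:1611.07175, 2016.

\bibitem{CFM} O.~L.~V. Costa, M.~D. Fragoso and R.~P. Marques. \emph{Discrete-Time
Markov Jump Linear Systems}. Springer, 2005.

\bibitem{Haj} J.~H\'ajek. Asymptotic normality of simple linear rank statistics under
alternatives. \emph{Ann. Math. Statist.}, 39:325--346, 1968.

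\bibitem{HC} Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in
optimal control problems, Part I. \emph{IEEE Trans. Automat. Control}, 17:15--22, 1972.

\bibitem{Hoe} W.~Hoeffding. A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{KY} O.~Kjellqvist and J.~Yu. On infinite-horizon system level synthesis
problems. arXiv:2210.15815, 2022.

\bibitem{KS} H.~Kwakernaak and R.~Sivan. \emph{Linear Optimal Control Systems}. Wiley,
1972.

\bibitem{LD} A.~Lamperski and J.~C. Doyle. Dynamic programming solutions for
decentralized state-feedback LQG problems with communication delays. In \emph{American
Control Conference}, 2012.

\bibitem{LL} A.~Lamperski and L.~Lessard. Optimal decentralized state-feedback control
with sparsity and delays. arXiv:1306.0036, 2013.

\bibitem{MD} N.~Matni and J.~C. Doyle. Optimal distributed LQG state feedback with
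varying communication delay. In \emph{IEEE Conference on Decision and Control},
5890--5896, 2013.

\bibitem{MLD} N.~Matni, A.~Lamperski and J.~C. Doyle. Optimal two player LQR state
feedback with varying delay. arXiv:1403.7790, 2014.

\bibitem{SA} N.~Sandell and M.~Athans. Solution of some nonclassical LQG stochastic
decision problems. \emph{IEEE Trans. Automat. Control}, 19:108--116, 1974.

\bibitem{SP} P.~Shah and P.~A. Parrilo. $\mathcal H_2$-optimal decentralized control
over posets: A state-space solution for state-feedback. arXiv:1111.1498, 2011.

\bibitem{WMD} Y.-S. Wang, N.~Matni and J.~C. Doyle. Separable and localized system level
synthesis for large-scale systems. arXiv:1701.05880, 2017.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Condition on $(\xi^i_\tau,h_t)$. This fixes $r=\rho_t$, $\bar y_t$ and $\bar a_t$. The
extra conditioning on $\xi^i_\tau$ does not change the expectation in \eqref{eq:ric},
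because $\xi^i_\tau$ is independent of the delays. By \eqref{eq:restricted} and
\eqref{eq:ric},
\begin{align*}
\Ex\big[\ell(y_t,a_t)+\bar y_{t+1}^\top X^{\rho_{t+1}}_{t+1}\bar y_{t+1}\,\big|\,\xi^i_\tau,h_t\big]
&=\bar y_t^\top\Lambda^r_t\bar y_t+2\bar y_t^\top\Omega^r_t\bar a_t+\bar a_t^\top\Psi^r_t\bar a_t\\
&=\bar y_t^\top X^r_t\bar y_t+\|\bar a_t-K^r_t\bar y_t\|^2_{\Psi^r_t}.
\end{align*}
Take expectations and sum over $\tau\le t<T$. The terms in $X$ telescope, and
$\Ex[\bar y_\tau^\top X^{\rho_\tau}_\tau\bar y_\tau]=c^i_\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:project}]
The pair $(x_t,u_t)$ is a square integrable function of $h_t$ and the disturbances up
to time $t$. By independence, $\Pi^i_\tau$ is computed by holding $h$ fixed and
integrating out disturbances. So $(\Pi^i_\tau x_t,\Pi^i_\tau u_t)$ is a function of
$(\xi^i_\tau,h_t)$, and it vanishes for $t<\tau$. Also, $\Pi^i_\tau w_t$ equals
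$I^{V,\{i\}}\xi^i_\tau$ for $t=\tau-1$ and is zero otherwise. Applying $\Pi^i_\tau$ to
\eqref{eq:ss} now gives the initial condition and the dynamics of a response.

It remains to show that $\Pi^i_\tau u^j_t=0$ when $\rho_t\ne V$. Fix $h$ with
$\rho_t\ne V$, and vary $\xi^i_\tau$ alone. The states of plant $i$ before time $\tau$
do not change. For every $k\le t$, \eqref{eq:route} gives
\[
k-D\le k-e^i_k\le t-e^i_t<\tau .
\]
Hence only these unchanged states of plant $i$ enter equation \eqref{eq:local} for
$x^j_k$ and the rule \eqref{eq:info} for $u^j_k$. By induction on $k\le t$, neither
$x^j_k$ nor $u^j_k$ changes. For this $h$, then, $u^j_t$ does not depend on
$\xi^i_\tau$, and its projection is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $D=3$, $d^2_t\equiv3$, standard Gaussian disturbances, and
\[
x^1_{t+1}=x^1_t+u^1_t+w^1_t,\qquad x^2_{t+1}=u^2_t+w^2_t,\qquad
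\ell=(x^1)^2+2(u^1)^2+4(u^1-u^2)^2 .
\]
The only nonzero eigenvalue of $A$ belongs to $x^1$, which is both actuated and
penalized, so the assumptions of Problem~\ref{prob} hold. A centralized controller takes
$u^2=u^1$. The scalar equation $X=1+2X/(2+X)$ then shows that $X^V$ is the form
$2(x^1)^2$.

On branch 2, every $X^r_t$ vanishes. On branch 1, every $X^r_t$ is a multiple of the
form $(x^1)^2$. If $Y$ is the conditional mean of the multiple at the next node, then by
\eqref{eq:ric} the current multiple and the gain on $x^1$ are
\[
f(Y)=1+\frac{6Y}{6+Y}\qquad\text{and}\qquad-\frac{Y}{6+Y}.
\]
The node of size 3 has multiple $f(2)=5/2$. Writing $p_k$ for $p^r$ at the node of size
$k$ on branch 1, the value of \eqref{eq:cost} is
\[
G(p_1,p_2)=f\Big(2p_1+(1-p_1)\,f\big(2p_2+\tfrac52(1-p_2)\big)\Big).
\]

(i) Let $d^1_t$ be i.i.d.\ and uniform on $\{1,3\}$. For $t\ge1$ we have $e^1_{t+1}\le1$
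exactly when $d^1_{t+1}=1$, and $e^1_{t+1}\le2$ exactly when $d^1_{t+1}=1$ or $d^1_t=1$.
So $F^1(0)=0$, $F^1(1)=\frac12$ and $F^1(2)=\frac34$. By Corollary~\ref{cor:const}, the
optimal cost is
\[
G(\tfrac12,\tfrac12)=\tfrac{163}{61}\approx2.672 .
\]
The choices $p_k=F^1(k-1)$ and $p_k=F^1(k)$ give, respectively,
\[
G(0,\tfrac12)=\tfrac{269}{95}\approx2.832
\qquad\text{and}\qquad
G(\tfrac12,\tfrac34)=\tfrac{953}{359}\approx2.655 .
\]

(ii) Let $d^1_t$ either be i.i.d.\ and uniform on $\{1,2\}$, or alternate
deterministically between 1 and 2. In both cases $e^1_t=d^1_t$ for $t\ge1$, so
$F^1(0)=0$, $F^1(1)=\frac12$ and $F^1(2)=1$. In the first case the optimal cost is
$G(\frac12,1)=\frac{29}{11}$. In the second, $Y$ at node $\{1\}$ alternates between $2$
and $\frac52$, and Theorem~\ref{thm:main} gives the optimal cost
\[
\tfrac12\big(f(2)+f(\tfrac52)\big)=\tfrac12\big(\tfrac52+\tfrac{47}{17}\big)
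=\tfrac{179}{68}<\tfrac{29}{11}.
\]
Here the optimal gain $K^{\{1\}}_t$ alternates between $-\frac14$ and $-\frac5{17}$.
Suppose that \eqref{eq:ctrl} is run with constant gains instead, with gain $\kappa$ at
node $\{1\}$. Comparing coefficients of $\xi^1_t$ gives
$\Ex|u_t-u^*_t|^2\ge(\kappa-K^{\{1\}}_t)^2$. The time average of the right side does not
tend to zero, so the last assertion of Theorem~\ref{thm:main} shows that this controller
is not optimal.
\end{proof}

\end{document}
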